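\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Necessary conditions for sweeping systems with end point constraints and rough moving sets: the H\"older threshold $1/2$ and fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
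The Maximum Principle of de Pinho, Ferreira and Smirnov for sweeping systems with end point constraints is extended to classes of moving sets of unbounded variation. The set is given by finitely many inequalities, $C^2$ in the state and continuous in time, whose active gradients are linearly independent along the minimizer. The principle holds if the gradients have finite $q$-variation in time for some $q<2$, in particular if they are H\"older of order greater than $1/2$. The costate then has finite $q$-variation and the adjoint equation contains a Young integral. The principle can fail for a disc translated along a $1/2$-H\"older path. It nevertheless holds for $C^2$ constraints translated along almost every path of a fractional Brownian motion of any Hurst index, with a costate of finite $q$-variation for all $q>1$.
\end{abstract}

\noindent\textbf{Keywords:} Sweeping systems, optimal control, necessary conditions, $q$-variation, fractional Brownian motion.

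\section{Introduction}

In a sweeping process, a point is kept inside a moving set $C(t)$ by a reaction normal to the boundary. The model is due to Moreau \cite{Mo}, and its controlled form is
\begin{equation}\label{SP}
dx\in f(t,x(t),u(t))\,dt-N_{C(t)}(x(t)),\qquad u(t)\in U.
\end{equation}
Early Maximum Principles for such systems appear in \cite{BK,AC,dPFS19}. De Pinho, Ferreira and Smirnov \cite[Theorem 4.1]{dPFS} allowed end point constraints and a moving set $C(t)=\{x:\psi(t,x)\le0\}$, with $\psi$ of class $C^2$ in $(t,x)$ and $f(t,x,U)$ convex. Nonsmooth data and sets with corners are treated in \cite{ZNS,HP,dPFS23,NZ}. The most general versions known to us are those of Chamoun and Zeidan \cite{CZ} and of Bettiol, Bruneau and Rouot \cite{BBR}. Both cover joint end point constraints and nonconvex velocity sets, under a diagonal dominance condition on the Gram matrix of the active gradients.

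In all these results the set is fixed or moves in a Lipschitz way. In particular, \cite{CZ,BBR} require the constraint functions and their gradients to be Lipschitz in time. Continuous inputs of bounded variation are treated in the scalar case in \cite{BC}. Yet sweeping processes are well posed when the set moves only continuously, provided it is prox-regular and satisfies an interior cone condition; see \cite{Ta,CMM,GKV}. This matters in applications: if $C(t)=C+b(t)$, then $x-b$ solves an equation with additive noise, reflected in $C$. To our knowledge, no Maximum Principle is available for motions of unbounded variation. For rough systems without reflection, one is given in \cite{DFG}.

This paper studies how much regularity in time the Maximum Principle needs. We consider
$$
(P)\ \left\{
\begin{array}{l}
\text{Minimize }\ \phi(x(0),x(T))\\[1mm]
\text{over processes $(x,u)$ of \eqref{SP} on $[0,T]$ such that }\ (x(0),x(T))\in S,
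\end{array}\right.
$$
where $T>0$ is fixed and
$$
C(t)=\{x\in\R^n:\ \psi^i(t,x)\le0,\ i=1,\dots,r\}.
$$
The drift is $C^1$ in $x$. The functions $\psi^i$ and their first two derivatives in $x$ are continuous, and the active gradients are linearly independent along the minimizer. We obtain three results.
\begin{enumerate}
\item If the gradients $\nabla_x\psi^i$ have finite $q$-variation in time, $1\le q<2$, the Maximum Principle holds with a costate of finite $q$-variation (Theorem \ref{main}). No modulus of continuity is imposed on the $\psi^i$ themselves. The case $q=1$ contains \cite[Theorem 4.1]{dPFS}.
\item Both exponents are sharp. The costate may have infinite $q'$-variation for all $q'<q$ (Example \ref{ex1}). For $q=2$ there may be no costate solving the adjoint equation in the Riemann--Stieltjes sense and satisfying the other conditions (Example \ref{ex2}).
\item Typical rough motions do not show this failure. Let $\psi^i(t,x)=\Psi^i(t,x,b(t))$, where the $\Psi^i$ are $C^2$ and depend on $b$ in a nondegenerate way, as they do for translations. For any $H\in(0,1)$ and almost every path $b$ of a fractional Brownian motion of Hurst index $H$, the principle holds with a costate of finite $q$-variation for all $q>1$ (Theorem \ref{main}). The exceptional set of paths does not depend on $f$, $\Psi^i$, $\phi$, $S$ or $U$.
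\end{enumerate}
The third result is pathwise: $b$ is part of the data, and controls are not required to be adapted.

We keep the plan of \cite{dPFS}: approximate, apply Ekeland's principle, and take limits. However, the estimate of the costates in \cite{dPFS} differentiates $\nabla_x\psi$ in time, which is impossible here. We let the penalty act only at the points of a grid, as in Moreau's catching-up scheme, and we estimate the $q$-variation of products of projections. This estimate involves the normals only at times of contact. For fractional Brownian motion these times are sparse, uniformly in the control. Products of projections along the boundary trace of a reflected Brownian motion were used before, to differentiate its flow, by Burdzy and Lee \cite{Bu,BL}.

\section{Preliminaries}

\noindent\textbf{Notation}

The transpose of a matrix $A$ is $A^*$. If $A$ is injective, $A^\dagger=(A^*A)^{-1}A^*$. We write $s_+=\max\{s,0\}$ and $a^i=\nabla_x\psi^i$. The limiting normal cone and subdifferential are $N^L$ and $\partial^L$; see \cite{Mor,RW}. Integrals $\int_s^t$ with respect to measures are over $(s,t]$. The letter $K$ denotes constants that may change from line to line and do not depend on the approximation index, the initial point or the control.

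For $q\ge1$, the \emph{$q$-variation} of a function $g$ on a subset of $\R$, or of a finite sequence, is
$$
[g]_q=\sup_{s_0<\dots<s_m}\Big(\sum_j|g(s_j)-g(s_{j-1})|^q\Big)^{1/q}.
$$
We use three standard facts.
\begin{itemize}
\item[F1:] (Young \cite{Yo}) If $1/q+1/q'>1$, then finite sequences satisfy
$$\Big|\sum_{j=1}^m(g_j-g_l)(h_j-h_{j-1})\Big|\le K[g]_{q'}[h]_q,\qquad 0\le l\le m,$$
with $K$ independent of $m$. Hence, for $q<2$, the partial sums of $\sum_jg_j(h_j-h_{j-1})$ have $q$-variation at most $K(\max|g|+[g]_q)[h]_q$.
\item[F2:] (Helly's theorem, see \cite{CG}) A uniformly bounded sequence of functions on $[0,T]$ with bounded $q$-variations has a subsequence converging at every point.
\item[F3:] Let $g_k\to g$ and $h_k\to h$ uniformly, with $g$ continuous, $h_k$ right continuous and $[h_k]_1\le K$. Then $\int_0^tg_k\,dh_k\to\int_0^tg\,dh$ uniformly in $t$. (Approximate $g$ by step functions.)
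\end{itemize}

\begin{definition}
A \emph{process} is a pair $(x,u)$, with $u:[0,T]\to U$ measurable, $x$ continuous and $x(t)\in C(t)$ for all $t$, such that
\begin{equation}\label{dyn}
x(t)=x(0)+\int_0^tf(s,x(s),u(s))\,ds-\sum_i\int_0^ta^i(s,x(s))\,d\ell^i(s).
\end{equation}
Here $\ell^i$ is continuous and nondecreasing, $\ell^i(0)=0$, and $d\ell^i$ is carried by $\{t:\psi^i(t,x(t))=0\}$. The process is \emph{admissible} if $(x(0),x(T))\in S$. An admissible process $(\hat x,\hat u)$ is a \emph{local minimizer} if, for some $\rho_0>0$, it minimizes the cost among admissible processes with $\|x-\hat x\|_\infty+\meas\{u\ne\hat u\}\le\rho_0$.
\end{definition}

When the active gradients are independent, this is the usual meaning of \eqref{SP} for continuous arcs of bounded variation, and the $\ell^i$ are determined by $(x,u)$. We fix a local minimizer $(\hat x,\hat u)$, with reactions $\hat\ell^i$, and set $I(t)=\{i:\psi^i(t,\hat x(t))=0\}$.

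\medskip
\noindent\textbf{Assumptions on the data of $(P)$}
\begin{itemize}
\item[A1:] $U$ is a nonempty subset of a Euclidean space. The function $f$ is measurable in $t$, continuous in $(x,u)$ and $C^1$ in $x$. For each ball $B$, $f$ and $\nabla_xf$ are bounded on $[0,T]\times B\times U$.
\item[A2:] $\psi^i$, $\nabla_x\psi^i$ and $\nabla_x^2\psi^i$ are continuous on $[0,T]\times\R^n$. For each $t$, the vectors $a^i(t,\hat x(t))$, $i\in I(t)$, are linearly independent.
\item[A3:] $S\subset C(0)\times\R^n$ is closed and $\phi$ is locally Lipschitz.
\end{itemize}
These hold throughout. The main theorem also needs \emph{one} of the following two conditions.
\begin{itemize}
\item[A4$_q$:] For each ball $B$ there is a nondecreasing $V:[0,T]\to\R$ such that
$$|a^i(t,x)-a^i(s,x)|^q\le V(t)-V(s)\quad\text{for all } s\le t,\ x\in B\text{ and all } i.$$
\item[A5:] $\psi^i(t,x)=\Psi^i(t,x,b(t))$, where $\Psi^i$ is $C^2$ on $[0,T]\times\R^n\times\R^d$ and $b\in\mathcal G_H$ for some $H\in(0,1)$. For each $t$, the convex hull of the vectors $\nabla_b\Psi^i(t,\hat x(t),b(t))$, $i\in I(t)$, does not contain $0$.
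\end{itemize}
H\"older continuity of order $1/q$ in time, locally uniform in $x$, implies A4$_q$. The class of paths $\mathcal G_H$ is introduced in Definition \ref{good}. It depends only on $H$, $d$ and $T$, and it contains almost every path of the $d$-dimensional fractional Brownian motion of index $H$. For translations, $\Psi^i(t,x,b)=\varphi^i(t,x-b)$, the last requirement in A5 follows from A2.

Let $B$ be a closed ball containing the unit neighbourhood of the range of $\hat x$. Let $M\ge1$ bound $f$, $\nabla_xf$, $a^i$ and $\nabla_x^2\psi^i$ for $x\in B$, and set
$$
\omega(h)=h+\sup\{|\psi^i(t,x)-\psi^i(s,x)|:\ |t-s|\le h,\ x\in B,\ 1\le i\le r\}.
$$
Taylor's formula gives
\begin{equation}\label{hypo}
\ip{a^i(t,x)}{x-y}\ge\psi^i(t,x)-\psi^i(t,y)-\tfrac M2|x-y|^2,\qquad x,y\in B.
\end{equation}
By A2 and compactness, there are $\delta\in(0,1)$ and $\Lambda\ge1$ with the following property. To each interval $O\subset[0,T]$ of length at most $\delta$ correspond an index set $I$ and a vector $v$, $|v|\le\Lambda$, such that, for $t\in O$ and $|x-\hat x(t)|\le\delta$,
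\begin{equation}\label{chart}
\psi^i(t,x)\le-\delta\ \ (i\notin I),\qquad \ip{v}{a^i(t,x)}\ge1\ \ (i\in I),\qquad \Lambda^{-1}\Id\le A^*A\le\Lambda\,\Id .
\end{equation}
Here $A=A(t,x)$ has columns $a^i(t,x)$, $i\in I$. Indeed, near $t_0$ one takes $I=I(t_0)$ and solves $\ip{v}{a^i(t_0,\hat x(t_0))}=2$, $i\in I$. Under A5 we also arrange that, at the same points, every convex combination of the $\nabla_b\Psi^i(t,x,b(t))$, $i\in I$, has norm at least $1/\Lambda$.

Let $0\le\eps\le1/(4M)$. An \emph{$\eps$-arc} on $[0,T']\subset[0,T]$ is a solution $x$ of \eqref{dyn}, for some control and some nondecreasing right continuous $\ell^i$ with $\ell^i(0)=0$, such that
\begin{itemize}
\item $|x(t)-\hat x(t)|\le\delta$ and $\psi^i(t,x(t))\le\eps$ for all $t$ and $i$;
\item $d\ell^i$ is carried by $\{t:\psi^i(t,x(t))\ge0\}$, and the jumps of $\bar\ell=\sum_i\ell^i$ are at most $\eps$.
\end{itemize}
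The trajectory of a process that stays within $\delta$ of $\hat x$ is an $\eps$-arc for every such $\eps$. The next estimates are of a classical type \cite{Ta,CMM}.

\begin{lemma}\label{arcs}
Let $x,x'$ be $\eps$-arcs on $[0,T']$ with controls $u,u'$. Then
\begin{itemize}
\item[(a)] $\bar\ell(T')+[x]_1\le K$;
\item[(b)] $\|x-x'\|_\infty^2\le K\big(|x(0)-x'(0)|^2+\meas\{u\ne u'\}+\eps\big)$;
\item[(c)] if $\|x-\hat x\|_\infty\le\delta/2$, the variations of $\bar\ell$ and $x$ on an interval of length $h$ are at most $K(\eps+\omega(h))$.
\end{itemize}
\end{lemma}

\begin{proof}
If $0\le t-s\le\delta$, then \eqref{chart} gives $\bar\ell(t)-\bar\ell(s)\le\ip{v}{x(s)-x(t)+\int_s^tf}\le K$. This proves (a).

A right continuous function $z$ of bounded variation satisfies $d|z|^2\le2\ip{z}{dz}$. For $z=x-x'$, \eqref{hypo} and (a) yield
$$
|z(t)|^2\le|z(0)|^2+K\meas\{u\ne u'\}+K\eps+M\int_0^t|z|^2\,d(2\tau+\bar\ell+\bar\ell').
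$$
The atoms of $M\,d(\bar\ell+\bar\ell')$ are at most $1/2$, so Gronwall's lemma gives (b).

For (c), consider $[s,s+h]$ and put $\theta=2(\eps+\omega(h))$. By (a) we may suppose that $\theta$ is small. Let $y=x(s)-\theta v$. By \eqref{chart}, $\psi^i(s,y)\le\eps-\theta$ for $i\in I$, so $\psi^i(t,y)\le-\theta/2$ on $[s,s+h]$. For $z=x-y$, \eqref{hypo} now gives
$$
|z(t)|^2+\theta\big(\bar\ell(t)-\bar\ell(s)\big)\le\Lambda^2\theta^2+2Mh\sup_{[s,s+h]}|z|+M\int_s^t|z|^2\,d\bar\ell .
$$
Since $h\le\theta$, Gronwall's lemma shows that $\sup|z|\le K\theta$. The right-hand side is then at most $K\theta^2$, and (c) follows.
\end{proof}

We now define the approximating systems. For a large integer $k$, set
$$
t_j=jT/k,\qquad\gamma_k=k^4,\qquad\theta_k=(M^2+3)\,\omega(T/k),\qquad\eps_k=\Lambda^2\theta_k,
$$
so that $\eps_k\to0$. For $y$ in the open set
$$Y_j=\{y:\ |y-\hat x(t_j)|<\delta/2,\ \max_i\psi^i(t_j,y)<\theta_k\},$$
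let $\pi_j(y)$ be a minimizer of
$$x\mapsto\tfrac12|x-y|^2+\tfrac13\gamma_k\sum_i\psi^i(t_j,x)_+^3 .$$
By \eqref{chart}, $y-\theta_kv\in C(t_j)$. So any minimizer $x$ satisfies $|x-y|\le\Lambda\theta_k\le\delta/2$ and
\begin{equation}\label{step}
y=x+\sum_i\xi^ia^i(t_j,x),\qquad\xi^i=\gamma_k\psi^i(t_j,x)_+^2 .
\end{equation}
Taking the scalar product with $v$, we get
\begin{equation}\label{small}
\sum_i\xi^i\le\eps_k\le\frac1{4M},\qquad\text{and hence}\qquad\psi^i(t_j,x)\le k^{-2}.
\end{equation}
If $x'$ is a minimizer for $y'\in Y_j$, then \eqref{hypo} and the monotonicity of $s\mapsto s_+^2$ give $\ip{y-y'}{x-x'}\ge\frac12|x-x'|^2$. Thus $\pi_j$ is single valued and Lipschitz. By the inverse function theorem applied to \eqref{step}, it is $C^1$, and
\begin{equation}\label{der}
\nabla\pi_j(y)=\Big(\Id+\sum_i\xi^i\nabla_x^2\psi^i+\sum_iw^ia^i(a^i)^*\Big)^{-1},\qquad w^i=2\gamma_k\psi^i_+,
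\end{equation}
with the data evaluated at $(t_j,\pi_j(y))$. Let $x_k^{c,u}$ be the right continuous solution of
\begin{equation}\label{scheme}
x(0)=c,\qquad\dot x=f(t,x,u)\ \text{ on }(t_{j-1},t_j),\qquad x(t_j)=\pi_j(x(t_j-)),\qquad j=1,\dots,k .
\end{equation}
It satisfies \eqref{dyn} with step functions $\ell_k^i$ whose jumps are the numbers $\xi^i$.

\begin{theorem}\label{conv}
There are $\rho>0$ and $k_0$ such that the following holds for $k\ge k_0$ and all $(c,u)$ with $c\in C(0)$ and $|c-\hat x(0)|+\meas\{u\ne\hat u\}\le\rho$.

The function $x_k^{c,u}$ is well defined and is an $\eps_k$-arc within $\delta/4$ of $\hat x$. It converges, uniformly in $(t,c,u)$, to the trajectory $x^{c,u}$ of a process with control $u$. If $c_k\to c$ and $\meas\{u_k\ne u\}\to0$ within this set of pairs, then $x_k^{c_k,u_k}$ and its reactions converge uniformly to $x^{c,u}$ and its reactions. Moreover, $x^{\hat x(0),\hat u}=\hat x$.
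\end{theorem}

\begin{proof}
Suppose that $x=x_k^{c,u}$ is an $\eps_k$-arc within $\delta/4$ of $\hat x$ on $[0,t_{j-1}]$, and that $\psi^i(t_{j-1},x(t_{j-1}))\le k^{-2}$. For large $k$, the solution of the differential equation on $[t_{j-1},t_j]$ stays at distance less than $\delta/2$ from $\hat x$. Along it,
$$\psi^i\le k^{-2}+M^2T/k+\omega(T/k)<\theta_k.$$
Hence $x(t_j-)\in Y_j$, and by \eqref{small} $x$ is an $\eps_k$-arc on $[0,t_j]$. Lemma \ref{arcs}(b) with $x'=\hat x$ restores the bound $\delta/4$, for $\rho$ and $1/k_0$ small independently of $j$. The first assertion follows by induction.

By Lemma \ref{arcs}(b), $x_k^{c,u}$ is a Cauchy sequence uniformly in $(t,c,u)$, and $x_k=x_k^{c_k,u_k}$ has the same limit $x$. Clearly $x(t)\in C(t)$, and $x$ is continuous because the jumps of $x_k$ tend to zero. On an interval as in \eqref{chart}, $\ell^i_k$ is constant for $i\notin I$, and
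$$
(d\ell_k^i)_{i\in I}=-A(t,x_k)^\dagger\big(dx_k-f(t,x_k,u_k)\,dt\big).
$$
By F3, the $\ell^i_k$ converge uniformly to continuous nondecreasing functions $\ell^i$, and \eqref{dyn} passes to the limit. On a compact interval where $\psi^i(t,x(t))<0$, the functions $\ell_k^i$ are constant for large $k$, and so is $\ell^i$. Thus $(x,u)$ is a process. The last assertion follows from Lemma \ref{arcs}(b).
\end{proof}

\section{Approximating Optimal Control Problems}

In this section we construct problems governed by \eqref{scheme} whose solutions converge to $(\hat x,\hat u)$, and we derive their necessary conditions. Put
$$
\mathcal E=\{(c,y,s):(c,y)\in S,\ s\ge\phi(c,y)\},\qquad\hat\phi=\phi(\hat x(0),\hat x(T)),\qquad\hat z=(\hat x(0),\hat x(T),\hat\phi).
$$
On pairs $(z,u)$, with $z=(c,y,s)\in\mathcal E$ and $u$ a control, consider the distance
$$d_W((z,u),(z',u'))=|z-z'|+\meas\{u\ne u'\}.$$
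The closed ball $W$ of radius $\rho$ about $(\hat z,\hat u)$ is a complete metric space. By Lemma \ref{arcs}(b), we can reduce $\rho$ so that $\|x^{c,u}-\hat x\|_\infty+\meas\{u\neq\hat u\}\le\rho_0$ on $W$. For $\sigma>0$ define
$$
\Phi_k^\sigma(z,u)=\big|\big(x_k^{c,u}(T)-y,\ s-\hat\phi+\sigma^2\big)\big|,
$$
and define $\Phi^\sigma$ in the same way with $x^{c,u}$. These functions are continuous on $W$.

\begin{lemma}\label{ek}
Along a subsequence of indices $k$, there are $\sigma_k\in(0,\rho/2)$ with $\sum_k\sigma_k<\infty$, and $(z_k,u_k)\in W$ within $2\sigma_k$ of $(\hat z,\hat u)$, such that $\Phi_k^{\sigma_k}(z_k,u_k)>0$ and $(z_k,u_k)$ solves
$$
(Q_k)\qquad\text{Minimize }\ \Phi_k^{\sigma_k}(z,u)+2\sigma_k\,d_W\big((z,u),(z_k,u_k)\big)\ \text{ over }W .
$$
\end{lemma}

\begin{proof}
Fix $\sigma$. A zero of $\Phi^\sigma$ would give an admissible process of cost at most $\hat\phi-\sigma^2$. Hence $\Phi^\sigma>0$ on $W$, while $\Phi^\sigma(\hat z,\hat u)=\sigma^2$. Ekeland's principle gives $\zeta\in W$, within $\sigma$ of $(\hat z,\hat u)$, that minimizes $\Phi^\sigma+\sigma d_W(\cdot,\zeta)$.

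By Theorem \ref{conv}, $\beta_k=\sup_W|\Phi^\sigma_k-\Phi^\sigma|\to0$. The point $\zeta$ minimizes $\Phi_k^\sigma+\sigma d_W(\cdot,\zeta)$ up to $2\beta_k$. A second application of Ekeland's principle gives $\zeta_k$, within $2\beta_k/\sigma$ of $\zeta$, that minimizes
$$\Phi^\sigma_k+\sigma d_W(\cdot,\zeta)+\sigma d_W(\cdot,\zeta_k).$$
By the triangle inequality it also minimizes $\Phi_k^\sigma+2\sigma d_W(\cdot,\zeta_k)$. Moreover, $\Phi^\sigma_k(\zeta_k)\to\Phi^\sigma(\zeta)>0$. Now let $\sigma$ run through a summable sequence, and choose for each term a sufficiently large $k$.
\end{proof}

From now on $k$ belongs to this subsequence. Write $z_k=(c_k,y_k,s_k)$ and $x_k=x_k^{c_k,u_k}$. A subscript $k$ on $f$, $\psi^i$, $a^i$ or their derivatives means evaluation along $(x_k,u_k)$. By Theorem \ref{conv} and the summability of $\sigma_k$,
\begin{equation}\label{lim}
x_k\to\hat x\ \text{ and }\ \ell^i_k\to\hat\ell^i\ \text{ uniformly},\qquad\text{and, for a.e. } t,\ \ u_k(t)=\hat u(t)\text{ for large }k .
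\end{equation}

\begin{proposition}\label{nco}
There are $\lambda_k\in\R$ and right continuous, piecewise absolutely continuous functions $p_k$ with the following properties.
\begin{itemize}
\item[(a)] (nontriviality) $\lambda_k^2+|p_k(T)|^2=1$.
\item[(b)] (adjoint equation) $p_k=p_k(0)+G_k+\sum_iF^i_k$, where
\begin{gather*}
G_k(t)=-\int_0^t(\nabla_xf_k)^*p_k\,ds+\sum_i\int_0^t\nabla_x^2\psi^i_k(s)\,p_k(s-)\,d\ell_k^i(s),\qquad F^i_k(t)=\int_0^ta^i_k\,d\eta_k^i,\\
\eta_k^i(t)=\sum_{0<t_j\le t}2\gamma_k\,\psi^i_k(t_j)_+\,\ip{a_k^i(t_j)}{p_k(t_j-)} .
\end{gather*}
\item[(c)] (maximization) For each $u\in U$, $\ip{p_k(t)}{f(t,x_k(t),u)-f_k(t)}\le2\sigma_k$ for a.e.\ $t$.
\item[(d)] (transversality) As $z\to z_k$ in $\mathcal E$,
$$\ip{(p_k(0),-p_k(T),-\lambda_k)}{z-z_k}\le(2\sigma_k+o(1))\,|z-z_k|.$$
\end{itemize}
\end{proposition}

\begin{proof}
Set
$$(-p_k(T),\lambda_k)=\big(x_k(T)-y_k,\ s_k-\hat\phi+\sigma_k^2\big)\big/\Phi_k^{\sigma_k}(z_k,u_k).$$
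Going backwards, solve $\dot p_k=-(\nabla_xf_k)^*p_k$ between grid points, and put $p_k(t_j-)=\nabla\pi_j(x_k(t_j-))\,p_k(t_j)$. Then (a) is clear and (b) follows from \eqref{der}.

For the control $u_k$, the map from the state at time $t$ to the state at time $T$ is a composition of flows and of the maps $\pi_j$. It is therefore defined and differentiable near $x_k(t)$. Since the $\nabla\pi_j$ are symmetric, the transpose of its derivative sends $p_k(T)$ to $p_k(t)$. In particular,
$$-\nabla_z\Phi_k^{\sigma_k}(z_k,u_k)=(p_k(0),-p_k(T),-\lambda_k),$$
and (d) follows from optimality in $(Q_k)$.

Let $t$ be a Lebesgue point of $f(\cdot,x_k(\cdot),u)-f_k$ outside the grid. Replace $u_k$ by $u$ on $[t-h,t]$. This changes $\Phi_k^{\sigma_k}$ by $-h\ip{p_k(t)}{f(t,x_k(t),u)-f_k(t)}+o(h)$. For small $h$ the change is at least $-2\sigma_kh$, which proves (c).
\end{proof}

\section{Variation Estimates}

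The jumps of $p_k$ occur in the set of \emph{contact times}
$$
\mathcal T_k=\{t_j:\ \psi^i_k(t_j)>0\text{ for some } i\}.
$$
We first prove the inequality that controls these jumps by the $q$-variation of the normals on $\mathcal T_k$. Then we estimate that variation under A5.

\medskip
\noindent\textbf{Products of projections}

For a matrix $A$ and a set $J$ of column indices, let $Q_J(A)$ be the orthogonal projection onto the orthogonal complement of those columns. The induction below comes from the theory of unrestricted products of projections \cite{AA,Me}. For $q=1$ the estimate is essentially known \cite{GT}. Related $q$-variation estimates for the Skorokhod map appear in \cite{FS}.

\begin{lemma}\label{frozen}
Let $q\ge1$, and let $A$ have $r$ columns, with $\Lambda^{-1}\Id\le A^*A\le\Lambda\,\Id$. If
$$y_j=Q_{J_j}(A)\,(y_{j-1}+g_j-g_{j-1}),\qquad j=1,\dots,m,$$
then $[y]_q\le K(|y_0|+[g]_q)$, where $K$ depends only on $q$, $r$ and $\Lambda$.
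\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the range of $A$. Call a run of consecutive steps \emph{full} if its sets $J_j$ cover $\{1,\dots,r\}$.

We first show that, for constant $g$ and a full run $1,\dots,m$,
\begin{equation}\label{contr}
|Py_0|^2\le K\big(|y_0|^2-|y_m|^2\big).
\end{equation}
We use induction on $r$, the case $r=0$ being trivial. Since $|y_j|$ is nonincreasing, we may suppose that $J=\bigcup_{j<m}J_j$ is a proper subset. Put $P'=\Id-Q_J(A)$ and $\theta^2=|y_0|^2-|y_m|^2$. By induction, $|P'y_0|\le K\theta$. Since $Q_J(A)y_{m-1}=Q_J(A)y_0$, we have $|P'y_{m-1}|\le|P'y_0|$, and so $|y_{m-1}-y_0|\le K\theta$. Also $|y_m-y_{m-1}|\le\theta$, and $y_m$ is orthogonal to the columns in $J_m$. Thus every component of $A^*y_0$ has modulus at most $K\theta$, which gives \eqref{contr}.

We now prove the lemma, again by induction on $r$. The sequence $(\Id-P)(y-g)$ is constant, which settles the case $r=0$. As $P$ commutes with all $Q_J(A)$, we may suppose that $y=Py$ and $g=Pg$.

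Split the steps into consecutive shortest full runs, possibly followed by one run that is not full. Let the $l$-th run start from $y_{m_l}$ and end at $y_{m_{l+1}}$. Let $\beta_l$ and $\upsilon_l$ be the $q$-variations of $g$ and $y$ on $\{m_l,\dots,m_{l+1}\}$. Before its last step, a run uses fewer than $r$ columns. The last step satisfies $|y_j-y_{j-1}|\le2|y_{j-1}|+\beta_l$. By induction,
\begin{equation}\label{block}
\upsilon_l\le K(|y_{m_l}|+\beta_l).
\end{equation}
On a full run, write $y$ as the sum of the solution with constant $g$ and the solution with zero initial value. Applying \eqref{contr} to the first and \eqref{block} to the second, we obtain
$$|y_{m_{l+1}}|\le\kappa|y_{m_l}|+K\beta_l,\qquad\kappa=\kappa(r,\Lambda)<1.$$
Since $\sum_l\beta_l^q\le[g]_q^q$, summation over the runs gives
$$
\sum_l\big(|y_{m_l}|+\upsilon_l\big)^q\le K\big(|y_0|+[g]_q\big)^q.
$$
Finally, take any partition. The increments lying within the $l$-th run contribute at most $\upsilon_l^q$. Bound each remaining increment by the sum of the values of $|y|$ at its ends. A run contains at most four such ends, counted with multiplicity, and $|y|\le|y_{m_l}|+\upsilon_l$ on it. The lemma follows.
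\end{proof}

\begin{lemma}\label{moving}
Let $1\le q<2$. Let $A_1,\dots,A_m$ be $n\times r$ matrices with $\Lambda^{-1}\Id\le A_j^*A_j\le\Lambda\,\Id$ and $[A]_q\le\Lambda'$. Let $D_j$ be nonnegative diagonal matrices, and suppose that
$$
y_j=y_{j-1}+e_j-A_j\mu_j,\qquad\mu_j=D_jA_j^*y_j,\qquad j=1,\dots,m .
$$
Then $y$ and the sequence of partial sums of the $\mu_j$ have $q$-variation at most $K(|y_0|+\sum_j|e_j|)$, where $K$ depends only on $n,r,q,\Lambda,\Lambda'$.
\end{lemma}

\begin{proof}
We have $\mu_j=A_j^\dagger(e_j-y_j+y_{j-1})$ and $[A^\dagger]_q\le K$. By F1 it suffices to bound $[y]_q$.

The recursion reads $y_j=R_j(y_{j-1}+e_j)$ with $R_j=(\Id+A_jD_jA_j^*)^{-1}$. The matrix $R_j$ is a convex combination of the $Q_J(A_j)$; compare \cite{BT}. Indeed, by the Sherman--Morrison formula, $R_j$ moves monotonically along a segment when one entry of $D_j$ varies. So it lies in the convex hull of the matrices obtained with diagonal entries in $\{0,w\}$, for any large $w$. As $w\to\infty$, these matrices tend to the $Q_J(A_j)$.

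With $y_0$ and the $e_j$ fixed, $y$ is affine in each $R_j$. We may therefore suppose that $R_j=Q_{J_j}(A_j)$. By superposition, we may also suppose that all $e_j$ vanish. Then $|y_j|$ is nonincreasing, and $y_j-y_{j-1}=-A_j\nu_j$ with $\nu_j$ supported in $J_j$.

Given $\eps\in(0,1)$, split the indices into at most $1+(\Lambda'/\eps)^q$ consecutive groups on which $[A]_q\le\eps$. It suffices to treat one group, which we renumber from $0$. Set
$$
\tilde y_j=y_j+(A_0^\dagger)^*(A_j-A_0)^*y_j,\qquad g_j=\tilde y_j-y_j-\sum_{l=1}^j(A_l-A_0)\nu_l .
$$
Then $A_0^*\tilde y_j=A_j^*y_j$ and $\tilde y_j=\tilde y_{j-1}+g_j-g_{j-1}-A_0\nu_j$. Together these say that
$$\tilde y_j=Q_{J_j}(A_0)(\tilde y_{j-1}+g_j-g_{j-1}).$$
Since $\nu_l=-A_l^\dagger(y_l-y_{l-1})$, F1 gives $[g]_q+[\tilde y-y]_q\le K\eps(|y_0|+[y]_q)$. Lemma \ref{frozen} now yields $[y]_q\le K|y_0|+K\eps[y]_q$, with $K$ independent of $\eps$. Choose $\eps$ with $K\eps\le1/2$.
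\end{proof}

\noindent\textbf{Contact times for fractional Brownian paths}

At a contact time, the driving path must be nearly extreme in some direction, relative to its recent past, at most scales. We make this precise as follows. For integers $N\ge3$ and $L\ge1$, put $h_m=2^{-mNL}$, $0\le m\le N$, and
$$
\Sigma_m=\{j\,2^Lh_m:\ j=1,\dots,2^{(N-2)L}\}\subset[2^Lh_m,\,2^{-L}h_{m-1}],\qquad1\le m\le N .
$$
Given $H\in(0,1)$ and $b:[0,T]\to\R^d$, call a time $t$ \emph{$m$-extreme} if either $t<h_{m-1}$, or there is a unit vector $e$ such that
$$
\ip{e}{b(t-s)-b(t)}\le s^H/L\qquad\text{for all }s\in\Sigma_m .
$$
Let $Z_{N,L}$ be the set of $t\in h_N\Z\cap[0,T]$ that are $m$-extreme for at least $N-\sqrt N$ values of $m$.

\begin{definition}\label{good}
The class $\mathcal G_H$ consists of the paths $b$ such that
\begin{itemize}
\item[(i)] for some $K_b$, $|b(t)-b(s)|\le K_b\,h^H\log(2/h)$ whenever $|t-s|\le h\le1$;
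\item[(ii)] for every $D>H$ there are arbitrarily large $N$ such that $\#Z_{N,L}\le h_N^{-D}$ for all large $L$.
\end{itemize}
\end{definition}

The exponent $1-H$ in the next proof is Molchan's persistence exponent \cite{Mol}. The count of records is taken from \cite{AGP}, and the change of barrier by a Gaussian shift from \cite{AD}.

\begin{lemma}\label{fbm}
Almost every path of a $d$-dimensional fractional Brownian motion of index $H$, with independent standard coordinates, belongs to $\mathcal G_H$.
\end{lemma}

\begin{proof}
Property (i) follows from the classical modulus of continuity $h^H\sqrt{\log(1/h)}$. For (ii), fix $N$ and let $L\to\infty$. Constants may depend on $N$. Put $n_L=2^{(N-2)L}$ and $\varpi=n_L^{H-1}$.

\emph{One direction.} Let $\beta$ be a scalar fractional Brownian motion on $\R$, and let $\mathcal A$ be the event $\{\beta(j)\le-1,\ j=1,\dots,n_L\}$. For $1\le l\le n_L$, the event $\{\beta(l-j)\le\beta(l)-1,\ j=1,\dots,n_L\}$ has the same probability. The number of these events that occur is at most $\max_{0\le l\le n_L}\beta(l)$, whose mean is at most $Kn_L^H$. Hence $\Prob(\mathcal A)\le K\varpi$.

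The Gaussian variable
$$
\Gamma=2\beta(1)+\frac{16}L\sum_{l=0}^{(N-2)L}2^{-lH}\beta(2^l)
$$
has standard deviation at most $2+16N$. Since $\E\beta(s)\beta(s')\ge\frac12\min\{s,s'\}^{2H}$ for $s,s'\ge0$, we have $\E\,\Gamma\beta(j)\ge1+4j^H/L$ for $1\le j\le n_L$. The Cameron--Martin formula gives
\begin{equation}\label{pers}
\Prob\big(\beta(j)\le4j^H/L,\ j=1,\dots,n_L\big)\le\E\big[\mathbf 1_{\mathcal A}\,e^{-\Gamma-\E\Gamma^2/2}\big]\le\varpi\,2^{o(L)} .
\end{equation}
For the last step, H\"older's inequality bounds the middle term by $K_\kappa\Prob(\mathcal A)^{1-\kappa}$ for every $\kappa\in(0,1)$.

\emph{All directions and several scales.} Extend the motion to $\R$ and fix $t$. Then $X(s)=b(t-s)-b(t)$ is again a fractional Brownian motion. Its coordinates have covariance
$$c_H\int_\R(e^{\mathrm is\xi}-1)(e^{-\mathrm is'\xi}-1)\,|\xi|^{-1-2H}d\xi .$$
Restricting this integral to the bands $1/h_{m-1}\le|\xi|<1/h_m$, we realize $X$ as a sum of independent Gaussian processes $X_1,\dots,X_N$ and an independent remainder. With $\vartheta=\min\{H,1-H\}$, we have for $s\in\Sigma_m$
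$$
\E|X(s)-X_m(s)|^2\le K\big(s^2h_{m-1}^{2H-2}+h_m^{2H}\big)\le K2^{-2\vartheta L}s^{2H}.
$$
By Gaussian tail bounds, outside an event $\mathcal N$ of probability at most $Ke^{-L^2/K}$,
$$
|X(s)-X_m(s)|\le s^H/L,\qquad|X(s)|\le Ls^H\qquad(s\in\Sigma_m,\ 1\le m\le N).
$$
Let $E_m(Y,c)$ be the event that some unit vector $e$ satisfies $\ip{e}{Y(s)}\le cs^H/L$ on $\Sigma_m$. Outside $\mathcal N$,
$$E_m(X,1)\subset E_m(X_m,2)\subset E_m(X,3).$$
In the last event, still outside $\mathcal N$, we may take $e$ from a fixed $L^{-2}$-net of the sphere if we replace $3$ by $4$. The net has at most $KL^{2d}$ points. By scaling and \eqref{pers}, $\Prob(E_m(X_m,2))\le\varpi2^{o(L)}$. These events are independent. So any $l$ of the events $E_m(X,1)$ occur together with probability at most $\varpi^l2^{o(L)}$.

\emph{Counting.} Consider the points $t\in h_N\Z\cap[0,T]$ for which exactly $l$ indices $m$ satisfy $t<h_{m-1}$. Since $2^{-NL}\le\varpi\le1$, there are at most $Kh_N^{-1}\varpi^{l-1}$ of them. Each lies in $Z_{N,L}$ with probability at most $\varpi^{N-\sqrt N-l}2^{o(L)}$. Therefore
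$$
\E\,\#Z_{N,L}\le h_N^{-D_N}2^{o(L)},\qquad D_N=1-(1-H)\frac{(N-2)(N-\sqrt N-1)}{N^2}.
$$
Since $D_N\to H$, property (ii) follows from Markov's inequality and the Borel--Cantelli lemma, applied for each $N$ and each rational $D>D_N$.
\end{proof}

\begin{proposition}\label{trace}
Assume A5. For every $q>1$, the $q$-variation of $a^i_k$ on $\mathcal T_k$ is bounded independently of $k$.
\end{proposition}

\begin{proof}
Choose $0<\alpha<H<D$ with $\alpha q>D$, and $N\ge r^2$ as in Definition \ref{good}(ii). Below, $L$ is larger than a threshold independent of $k$, and $h_N\ge T/k$.

For $s\in\Sigma_m$ we have $\eps_k+\omega(3s)\le KLs^H$. By Lemma \ref{arcs}(c),
\begin{equation}\label{osc}
b,\ x_k,\ \psi^i_k,\ a^i_k\ \text{ oscillate by at most }KLs^H\text{ on intervals of length at most }3s.
\end{equation}
Let $t\in\mathcal T_k$, and let $t'\in h_N\Z$ satisfy $t'\le t<t'+h_N$. We claim that $t'\in Z_{N,L}$.

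For all but at most $r$ values of $m$, the interval $[-h_{m-1}^H,-h_m^H)$ contains none of the numbers $\psi^i_k(t)$. It suffices to show that $t'$ is $m$-extreme for each such $m$, and we may suppose that $t'\ge h_{m-1}$. The set $J=\{i:\psi_k^i(t)\ge-h_m^H\}$ is nonempty and is contained in the set $I$ of \eqref{chart}. Let $a=\sum_{i\in J}c_ia^i_k(t)$ be the convex combination of least norm. Then
$$\ip{a}{a^i_k(t)}\ge|a|^2\ge1/(r\Lambda),\qquad i\in J.$$
Put $\Psi=\sum_{i\in J}c_i\Psi^i$ and $e_0=\nabla_b\Psi(t,x_k(t),b(t))$, so that $|e_0|\ge1/\Lambda$.

Fix $s\in\Sigma_m$, and let $\tau$ be the last grid point $t_j\le t'-s$. Then $t-\tau\le3s$. Since $s\le2^{-L}h_{m-1}$, \eqref{osc} shows that on $[\tau,t]$ we have $\psi^i_k<0$ for $i\notin J$ and $\ip{a}{a^i_k}\ge0$ for $i\in J$. By \eqref{dyn},
$$\ip{a}{x_k(\tau)-x_k(t)}\ge-Ks.$$
By \eqref{small} and the definition of $J$,
$$\Psi(\tau,x_k(\tau),b(\tau))-\Psi(t,x_k(t),b(t))\le k^{-2}+h_m^H.$$
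Expand the left-hand side by Taylor's formula, use \eqref{osc}, and replace $b(\tau)$ and $b(t)$ by $b(t'-s)$ and $b(t')$. This gives
$$
\ip{e_0}{b(t'-s)-b(t')}\le K\big(k^{-2}+h_m^H+s+L^2s^{2H}+Lh_N^H\big)\le KL^22^{-\vartheta L}s^H,
$$
where $\vartheta=\min\{H,1-H\}$ and we used $T/k\le h_N$ and $2^Lh_m\le s\le2^{-L}$. For large $L$, the last quantity is at most $|e_0|s^H/L$. Since $e_0$ does not depend on $s$, the claim follows.

Thus $\mathcal T_k$ is covered by at most $h_N^{-D}$ intervals of length $h_N$. As $L$ varies, $h_N$ runs through a geometric sequence. Hence every $h$-separated subset of $\mathcal T_k$ has at most $Kh^{-D}$ points when $T/k\le h\le T$. The same holds for $h<T/k$, because $\mathcal T_k$ is itself $T/k$-separated.

An increasing sequence $(\tau_l)$ in $\mathcal T_k$ therefore has at most $K2^{jD}$ gaps longer than $2^{-j}T$. Consequently
$$\sum_l(\tau_l-\tau_{l-1})^{\alpha q}\le K\sum_{j\ge0}2^{j(D-\alpha q)}\le K.$$
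Finally, $|a^i_k(t)-a^i_k(s)|\le K|t-s|^\alpha+M|x_k(t)-x_k(s)|$ and $[x_k]_1\le K$.
\end{proof}

\section{Maximum Principle for $(P)$}

We now pass to the limit in Proposition \ref{nco}. Suppose first that A4$_q$ holds with $1\le q<2$, and put $q_*=q$. Under A5, fix instead $q_*>1/H$, so that A4$_{q_*}$ holds, and take any $q\in(1,2)$ with $1/q+1/q_*>1$. In both cases, Lemma \ref{arcs}(a) and, under A5, Proposition \ref{trace} give
\begin{equation}\label{var}
[a^i_k]_{q_*}\le K,\qquad\big[a^i_k|_{\mathcal T_k}\big]_q\le K,\qquad\frac1q+\frac1{q_*}>1 .
\end{equation}

\emph{Bounds on the multipliers.} By \eqref{der} and \eqref{small},
$$|p_k(t_j-)|\le\Big(1-M\sum_i\xi^i\Big)^{-1}|p_k(t_j)|\le e^{2M\sum_i\xi^i}|p_k(t_j)|.$$
Hence $|p_k|\le e^{MT+2M\bar\ell_k(T)}\le K$, and $[G_k]_1\le K$.

Consider an interval $(s,t]$ of length at most $\delta$, and list its contact times as $\tau_1>\dots>\tau_m$. Set $y_0=p_k(t)$, $y_j=p_k(\tau_j-)$ and $A_j=A(\tau_j,x_k(\tau_j))$. Proposition \ref{nco}(b) is then the recursion of Lemma \ref{moving}. The vector $\mu_j$ is the jump of $(\eta_k^i)_{i\in I}$ at $\tau_j$, and the $e_j$ are increments of $G_k$, so that $\sum_j|e_j|\le K$. The lemma bounds the $q$-variations of the step functions $\eta^i_k$ and $\sum_iF_k^i$ on $[s,t]$. Covering $[0,T]$ by finitely many such intervals, we obtain
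\begin{equation}\label{bound}
[p_k]_q+\sum_i[\eta_k^i]_q\le K .
\end{equation}
By F2, along a subsequence, $\lambda_k\to\lambda$, and $p_k\to p$ and $\eta^i_k\to\eta^i$ at every point. The limits have finite $q$-variation. Under A5, \eqref{bound} holds for all $q>1$ close to $1$, so the same limits have finite $q$-variation for every $q>1$. By \eqref{lim}, $\eta^i$ is constant on each interval where $\psi^i(t,\hat x(t))<0$.

Below, a hat on the data means evaluation along $(\hat x,\hat u)$.

\emph{Integrals with respect to the reactions.} Let $g_k$ be a component of $p_k$ or a product of two components, and let $g$ be its limit. Let $\varphi_k\to\varphi$ uniformly, with $\varphi$ continuous. We claim that
\begin{equation}\label{react}
\int_0^tg_k(s-)\,\varphi_k(s)\,d\ell^i_k(s)\to\int_0^tg\,\varphi\,d\hat\ell^i .
\end{equation}
By F3, $\Delta_k(t)=\int_0^t\varphi_k\,d\ell_k^i-\int_0^t\varphi\,d\hat\ell^i$ tends uniformly to zero, and $[\Delta_k]_1\le K$. By \eqref{bound}, for $\eps\in(0,1)$ the function $g_k(\cdot-)$ is within $\eps$ of a step function with at most $K\eps^{-q}$ steps. Hence
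$$\Big|\int_0^tg_k(s-)\,d\Delta_k\Big|\le K\eps+K\eps^{-q}\|\Delta_k\|_\infty .$$
As $d\hat\ell^i$ has no atoms, dominated convergence completes the proof of \eqref{react}. Together with \eqref{lim}, this gives
$$
G_k(t)\to-\int_0^t(\nabla_x\hat f)^*p\,ds+\sum_i\int_0^t\nabla_x^2\hat\psi^i\,p\,d\hat\ell^i .
$$

\emph{The Young integrals.} Choose $q'>q_*$ with $1/q+1/q'>1$. Take a partition of $[0,t]$ into intervals $O_j=[s_{j-1},s_j]$, with tags $\tau_j\in O_j$. By F1, H\"older's inequality, \eqref{var} and \eqref{bound},
\begin{align*}
\Big|F_k^i(t)-\sum_ja^i_k(\tau_j)\big(\eta_k^i(s_j)-\eta_k^i(s_{j-1})\big)\Big|
&\le K\sum_j\big[a^i_k|_{O_j}\big]_{q'}\big[\eta^i_k|_{O_j}\big]_q\\
&\le K\Big(\sum_j\big[a^i_k|_{O_j}\big]_{q'}^{q'}\Big)^{1/q'}
\le K\max_j\big(\operatorname{osc}_{O_j}a^i_k\big)^{1-q_*/q'} .
\end{align*}
Let $k\to\infty$. Every cluster point of the bounded sequence $F_k^i(t)$ satisfies the same estimate with $\hat a^i$ and $\eta^i$. Since $\hat a^i$ is continuous, the right-hand side tends to zero with the mesh. So the Riemann--Stieltjes integral $\int_0^t\hat a^i\,d\eta^i$ exists and equals $\lim_kF^i_k(t)$. The adjoint equation therefore passes to the limit.

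\emph{Complementarity and energy.} By \eqref{step}, the atom of $\ip{a^i_k(s)}{p_k(s-)}\,d\ell^i_k(s)$ at $t_j$ equals $\frac12\psi^i_k(t_j)_+$ times the jump of $\eta^i_k$. By \eqref{small} and \eqref{bound}, each of these $k$ atoms has modulus at most $Kk^{-2}$. So \eqref{react} gives $\int_0^t\ip{\hat a^i}{p}\,d\hat\ell^i=0$ for all $t$.

Next, $d|p_k|^2\ge2\ip{p_k(s-)}{dp_k}$ and $\ip{p_k(s-)}{a_k^i(s)}\,d\eta_k^i\ge0$. Hence, for $s\le t$,
$$|p_k(t)|^2-|p_k(s)|^2\ge2\int_s^t\ip{p_k(\tau-)}{dG_k(\tau)} .$$
This passes to the limit by \eqref{lim} and \eqref{react}.

\emph{The remaining conditions.} Proposition \ref{nco}(a) gives $\lambda^2+|p(T)|^2=1$. By \eqref{lim}, part (c) passes to the limit for a.e.\ $t$ and all $u$ in a countable dense subset of $U$. By continuity, the limit inequality holds for all $u\in U$.

Part (d) says that $(p_k(0),-p_k(T),-\lambda_k)$ is a $2\sigma_k$-normal to $\mathcal E$ at $z_k$. By the definition of the limiting cone \cite[Definition 1.1]{Mor},
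$$(p(0),-p(T),-\lambda)\in N^L_{\mathcal E}(\hat z).$$
The set $\mathcal E$ is the epigraph of the sum of the locally Lipschitz function $\phi$ and the indicator of $S$. The description of normals to epigraphs and the sum rule \cite[Theorem 8.9 and Corollary 10.9]{RW} give $\lambda\ge0$ and $(p(0),-p(T))\in\lambda\,\partial^L\phi+N^L_S$ at $(\hat x(0),\hat x(T))$.

We have proved the following result.

\begin{theorem}\label{main}
Let $(\hat x,\hat u)$ be a local minimizer of $(P)$, with reactions $\hat\ell^i$. Assume A1--A3, and either A4$_q$ for some $q\in[1,2)$ or A5.

Then there are $\lambda\ge0$ and functions $p:[0,T]\to\R^n$ and $\eta^1,\dots,\eta^r:[0,T]\to\R$ of finite $q$-variation (under A5, for every $q>1$), with $\eta^i$ constant on each interval where $\psi^i(t,\hat x(t))<0$, such that:
\begin{itemize}
\item[(a)] $\lambda+|p(T)|\ne0$;
\item[(b)] for all $t\in[0,T]$,
$$
p(t)=p(0)-\int_0^t(\nabla_x\hat f)^*p\,ds+\sum_i\int_0^t\nabla^2_x\hat\psi^i\,p\,d\hat\ell^i+\sum_i\int_0^t\nabla_x\hat\psi^i\,d\eta^i,
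$$
where the last integrals exist in the Riemann--Stieltjes sense;
\item[(c)] $\ip{p(t)}{f(t,\hat x(t),u)}\le\ip{p(t)}{f(t,\hat x(t),\hat u(t))}$ for a.e.\ $t$ and all $u\in U$;
\item[(d)] $(p(0),-p(T))\in\lambda\,\partial^L\phi(\hat x(0),\hat x(T))+N^L_S(\hat x(0),\hat x(T))$;
\item[(e)] for each $i$, $\ip{p(t)}{\nabla_x\hat\psi^i(t)}=0$ for $d\hat\ell^i$-a.e.\ $t$;
\item[(f)] for $0\le s\le t\le T$,
$$
|p(t)|^2-|p(s)|^2\ge-2\int_s^t\ip{p}{\nabla_x\hat f\,p}\,d\tau+2\sum_i\int_s^t\ip{p}{\nabla_x^2\hat\psi^i\,p}\,d\hat\ell^i .
$$
\end{itemize}
For every $H\in(0,1)$, the requirement $b\in\mathcal G_H$ in A5 is met by almost every path of the fractional Brownian motion of index $H$.
\end{theorem}

To recover \cite[Theorem 4.1]{dPFS}, take $r=1$, $S=C_0\times C_T$ and $\psi$ of class $C^2$. Then A4$_1$ holds and $\omega(h)\le Kh$. By Lemma \ref{arcs}(c), the processes near $\hat x$ are Lipschitz, so a minimizer among absolutely continuous processes is a local minimizer in our sense. The same lemma gives $d\hat\ell=\xi\,dt$ with $0\le\xi\in L^\infty$. The functions $p$ and $\eta$ have bounded variation, and (b) becomes the identity between measures stated there.

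The costate also has bounded variation for some motions of unbounded variation. For example, A4$_1$ holds if $\psi^i(t,x)=\varphi^i(x)-c^i(t)$, with $\varphi^i$ of class $C^2$ and $c^i$ any continuous function.

For Lipschitz motions, \cite{CZ,BBR} cover features that are not treated here, such as drifts that are only Lipschitz in $x$ and, in \cite{BBR}, free end times. They contain (e), and they state a sign condition for each measure $\ip{p}{\nabla_x\hat\psi^i}\,d\eta^i$, whereas (f) concerns only the sum.

\section{Examples}

Two examples show that the exponents in Theorem \ref{main} under A4$_q$ cannot be improved. They use the same system.

Fix $\alpha\in[1/2,1)$ and an even integer $N$ with $N^{1-\alpha}\ge3$. The Takagi--Knopp function
$$\theta(t)=\sum_{j\ge0}N^{-j\alpha}\operatorname{dist}(N^jt,\Z)$$
is H\"older of order $\alpha$. Consider two consecutive points of $\frac12N^{-j}\Z$. The terms after the $j$-th vanish at both points. The $j$-th term changes by $\pm\frac12N^{-j\alpha}$, with alternating signs. The earlier terms change by at most $\frac14N^{-j\alpha}$ in total. Hence there is $c>0$ such that
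\begin{equation}\label{rough}
\text{on every interval of length $h\le1$, $\theta$ has an increment $\ge ch^\alpha$ and one $\le-ch^\alpha$.}
\end{equation}
Let $\nu=(\cos\theta,\sin\theta)$ and $\nu^\perp=(-\sin\theta,\cos\theta)$. Take $T=1$, $n=2$, $r=1$ and
$$
\psi(t,x)=\ip{\nu(t)}{x}+\tfrac12|x|^2,\qquad f(t,x,u)=u\,(x+\nu(t)),\qquad U=[\tfrac12,\tfrac32].
$$
Thus $C(t)$ is the unit disc centred at $-\nu(t)$. The pair $\hat x\equiv0$, $\hat u\equiv1$ is a process with $\hat\ell(t)=t$. Assumptions A1, A2 and A4$_{1/\alpha}$ hold. Along this process, conditions (b) and (c) read
\begin{equation}\label{exadj}
p(t)=p(0)+\int_0^t\nu\,d\eta\quad\text{for all }t,\qquad\ip{p(t)}{\nu(t)}=0\quad\text{for a.e. }t.
\end{equation}

We claim that \eqref{exadj} forces $\chi=\ip{p}{\nu^\perp}$ to be constant, for any $\eta$ for which the Riemann--Stieltjes integral exists. By the Saks--Henstock lemma, the errors
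$$R_j=p(s_j)-p(s_{j-1})-\nu(\tau_j)\big(\eta(s_j)-\eta(s_{j-1})\big)$$
of a tagged partition satisfy $\sum_j|R_j|\to0$ as the mesh tends to zero. Take the $s_j$ in the dense set $E=\{t:\ip{p(t)}{\nu(t)}=0\}$, and choose the tags so that $2\theta(\tau_j)=\theta(s_{j-1})+\theta(s_j)$. Then
$$
\ip{R_j}{\nu^\perp(\tau_j)}=\big(\chi(s_j)-\chi(s_{j-1})\big)\cos\frac{\theta(s_j)-\theta(s_{j-1})}2 .
$$
So $\chi$ has a constant value $\chi_0$ on $E$. For arbitrary $t$, consider the interval with ends $t$ and $s\in E$, with tag $t$. It gives $\chi_0\cos(\theta(s)-\theta(t))-\chi(t)\to0$ as $s\to t$, and the claim follows.

\begin{example}\label{ex1}
Let $\alpha>1/2$, $S=\{0\}\times\R^2$ and $\phi(x_0,x_1)=-\ip{\nu^\perp(1)}{x_1}$. Every control produces the trajectory $x\equiv0$ (see \eqref{energy} below), so $(\hat x,\hat u)$ is optimal. Conditions (a) and (d) give $\lambda>0$ and $p(1)=\lambda\nu^\perp(1)$. By the claim, $p=\lambda\nu^\perp$ a.e. By \eqref{rough}, every costate satisfying (a)--(d) has infinite $q'$-variation for all $q'<1/\alpha$. In particular, none has bounded variation.
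\end{example}

\begin{example}\label{ex2}
Let $\alpha=1/2$. We first show that there are $\kappa\in(0,1)$ and $\rho>0$ such that
\begin{equation}\label{loss}
|x(1)|\le\kappa|x(0)|\qquad\text{for every process with }|x(0)|\le\rho .
\end{equation}
Write $dx=(x+\nu)\,dm$, where $dm=u\,dt-d\ell$ and $m(0)=0$. Abbreviate $\psi(t)=\psi(t,x(t))\le0$. Since $2\ip{x}{x+\nu}=2\psi+|x|^2$ and $\psi\,d\ell=0$, we have, for any $\alpha$,
\begin{equation}\label{energy}
d\big(e^{-m}|x|^2\big)=2e^{-m}\psi\,u\,dt\le0 .
\end{equation}
As $m\le3/2$, it follows that $\|x\|_\infty\le K|x(0)|$.

Suppose that \eqref{loss} fails. Then there is a sequence of processes with $0<R=|x(0)|\to0$ and $|x(1)|\ge(1-o(1))R$. We have $dm=\ip{x+\nu}{dx}/|x+\nu|^2$. So Lemma \ref{arcs}(a) and F3 show that $m\to0$ uniformly. By \eqref{energy},
$$|x(t)|=(1+o(1))R\ \text{ uniformly in }t,\qquad\int_0^1|\psi|\,dt=o(R^2).$$
Let $h=c_0^2R^2$, where $c_0>0$ is a small constant. There is an interval $O$ of length $h$ on which the mean of $|\psi|$ is $o(R^2)$. At some point of $O$ we then have $|\ip{\nu}{x}|\le KR^2$, and so $|\ip{\nu^\perp}{x}|=(1+o(1))R$. By Lemma \ref{arcs}(c), $x$ varies by at most $Kc_0R$ on $O$. Hence, for small $c_0$, $\ip{\nu^\perp}{x}$ has constant sign and modulus at least $R/2$ on $O$.

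By \eqref{rough} and the H\"older continuity of $\theta$, there are $s\in O$ and an interval $O'\subset O$ to the right of $s$, of length $c'h$, such that
$$(\theta(t)-\theta(s))\,\ip{\nu^\perp(s)}{x(s)}\le-\tfrac c4R\sqrt h\qquad\text{for }t\in O'.$$
Here $c'>0$ depends only on $\theta$. Now
$$
\psi(t)=\psi(s)+\ip{\nu(t)-\nu(s)}{x(s)}+\int_s^t\Big\langle\nu(t)+\frac{x(t)+x(s)}2,\ x(\tau)+\nu(\tau)\Big\rangle\,dm(\tau).
$$
For small $R$ the integrand lies in $[0,2]$, so the integral is at most $3h$. Thus, on $O'$,
$$
\psi(t)\le-\tfrac c4R\sqrt h+KRh+3h=\big(-\tfrac c4c_0+3c_0^2+o(1)\big)R^2 .
$$
For $c_0<c/12$, this contradicts the choice of $O$. So \eqref{loss} holds.

Now take
$$S=\{x_0\in C(0):|x_0|\le\rho\}\times\R^2,\qquad\phi(x_0,x_1)=\kappa|x_0|-\ip{\nu^\perp(1)}{x_1}.$$
Assumptions A1--A3 and A4$_2$ hold, and by \eqref{loss} the process $(\hat x,\hat u)$ is a global minimizer. Conditions (a) and (d) would give $\lambda>0$, $\chi(1)=\lambda$ and $|\chi(0)|\le\kappa\lambda$. But (b) and (c) force $\chi$ to be constant. Hence no multipliers satisfy (a)--(d).

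At the exponent $1/2$, the oscillations of the boundary contract nearby trajectories by a fixed factor, and the adjoint equation does not record this contraction. By Theorem \ref{main}, the Maximum Principle cannot fail in this way when the centre of the disc follows a typical Brownian path, although such a path is less regular than $\nu$.
\end{example}

\end{document}
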